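\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,8.6in}]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}

\title{Short Proofs of Error Activation under Classifier-Free Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance (CFG) changes the density along which a diffusion
model samples, so a score error that leaves the unguided marginals intact can
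move the guided ones. Luo, Yao and Li characterized this \emph{error
activation} by a change-of-density identity, an energy identity and a vanishing
criterion. We derive their theorem from two orthogonality relations, under
weaker hypotheses and without solving a weighted Poisson equation. We also
simplify the results that complete it. One explicit sequence of potentials
describes the gradient subspace by equations that do not involve the density.
Preservation of gradient errors follows at once, and continuity in the guidance
strength follows from the triangle inequality, with no compactness argument. For
their Gaussian mixture, a change of variable and Jensen's inequality show that
activation accounts for a fraction $1-O(1/\log\gamma)$ of the KL divergence at
guidance strength $\gamma$.
\end{abstract}

\section{Introduction}

Classifier-free guidance (CFG) drives a diffusion sampler with an affine
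combination of a conditional and an unconditional score \citep{ho}. Even when
both scores are exact, the guided marginal is in general neither of the two
noised data densities nor their powered product \citep{bradley}. For ODE
sampling, \citet{jiang} express it as a path integral.

A separate line of work asks which score errors matter. \citet{horvat} observe
that adding a field of zero weighted divergence to the score does not change the
marginals. \citet{khelifa} bound the sampling error by the gradient component of
the score error, and estimate that component through a dual Sobolev norm. The
underlying orthogonal decomposition is the one that defines the Wasserstein
tangent space \citep[Section~8.4]{ags}.

\paragraph{Problem of interest}
\citet{luo}, abbreviated LYL below, connect the two subjects. The decomposition
depends on the density, and guidance changes the density. An error with no
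gradient component before guidance may therefore have one afterwards. Their
Theorem~1, which we take as their main theorem, characterizes this activated
component, and their Corollary~1 shows that no transfer occurs in the opposite
direction. We seek the simplest route to these statements. We also treat the
other three theorems of LYL and their dominance result for Gaussian mixtures. We
know of no earlier proofs of these results besides theirs.

\paragraph{Contributions}
\begin{itemize}[leftmargin=*,itemsep=4pt]
\item \textbf{The activation theorem from two orthogonality relations.}
LYL prepare Theorem~1 with a lemma on the weighted Poisson equation and a lemma
on distributional divergences. We keep their test function but pair it directly
with the error in the reference Hilbert space. No potential is constructed, one
integrability hypothesis disappears, and $C^1$ is relaxed to locally Lipschitz.

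\item \textbf{A description of gradients that is the same for all densities.}
The sequence $n\chi(x/n)\sin(\phi/n)$ replaces a truncation, a separate cutoff
and a diagonal choice of parameters by one dominated convergence. The resulting
lemma makes Corollary~1 of LYL immediate.

\item \textbf{Continuity without compactness.}
Theorem~2 of LYL rests on continuity of the activated error. They prove it by
extracting a weak limit, identifying the limit and upgrading to strong
convergence. We use one triangle inequality.

\item \textbf{Dominance from a positive linear system.}
For the Gaussian mixture, LYL use a matrix exponential, trigonometric bounds on
its kernel and a contradiction on an event of probability at least one half. We
read the signs from two scalar equations and apply Jensen's inequality.
\end{itemize}

The original proof of Theorem~1 is already elementary, and the larger savings
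are in the last three items. The tools are classical. Testing against compactly
supported gradients and divergence-free fields goes back to \citet{weyl}; see
\citet[Proposition~3.6]{flores} for a related density statement in $L^1$. That
no harmonic component remains reflects the parabolicity of complete spaces of
finite volume \citep{grigoryan}. Our continuity proof uses the hypercircle bound
of \citet{prager}. Steps retained from LYL are marked where they occur.

\section{Preliminaries on guided diffusion}
\label{sec:prelim}

\subsection{Classifier-free guidance}

We use the notation of LYL. The process
$\mathrm dX_t=f(t)X_t\,\mathrm dt+\sqrt{2\kappa_t}\,\mathrm dB_t$ on $\R^d$,
$0\le t\le T$, carries the conditional and unconditional data laws to the
reference densities $p_t^c$ and $p_t^u$. For $b\in\{c,u\}$, the exact score is
$s_t^b=\nabla\log p_t^b$ and the learned score is $s_t^b+e_t^b$. For a pair of
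fields $z_t^c,z_t^u$ and a guidance strength $\gamma$, write
\[
z_t^\gamma=\gamma z_t^c+(1-\gamma)z_t^u .
\]
The exact and learned guided ODEs have velocities
\[
\zeta_t^\gamma(x)=f(t)x-\kappa_ts_t^\gamma(x),\qquad
\hat\zeta_t^\gamma=\zeta_t^\gamma-\kappa_te_t^\gamma .
\]
They run from a common density $\pi$ at time $T$ down to time $0$, with marginals
$\rho_t^\gamma$ and $\hat\rho_t^\gamma$.

\subsection{Weighted error decomposition}

Let $\rho$ be a positive probability density. The space $L^2(\rho)$ of vector
fields has inner product $\langle z,z'\rangle_\rho=\int z\cdot z'\rho\,dx$ and
norm $\|\cdot\|_\rho$. Unless stated otherwise, $\psi$ ranges over the test
functions $C_c^\infty(\R^d)$. Let $\G_\rho$ be the closure of the fields
$\nabla\psi$ in $L^2(\rho)$, and let $P_\rho$ be the orthogonal projection onto
$\G_\rho$.

The completion of the test functions in the norm $\|\nabla\psi\|_\rho$ is
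$\dot H^1(\rho)$, and its dual is $\dot H^{-1}(\rho)$. An element $\ell$ of the
dual is determined by its values on test functions, and
\begin{equation}\label{eq:dualnorm}
\|\ell\|_{\dot H^{-1}(\rho)}
=\sup\{\langle\ell,\psi\rangle:\ \|\nabla\psi\|_\rho\le1\}.
\end{equation}
For $z\in L^2(\rho)$, define $Q_\rho z\in\dot H^{-1}(\rho)$ by
$\langle Q_\rho z,\psi\rangle=\langle z,\nabla\psi\rangle_\rho$. We say that
$Q_\rho z$ equals a function $a$ if this pairing is $\int a\psi\rho\,dx$ for all
$\psi$. When $\rho$ and $z$ are $C^1$, this gives
$Q_\rho z=-\rho^{-1}\nabla\cdot(\rho z)$.

Each score error splits into the gradient error $v_t^b=P_{p_t^b}e_t^b$ and the
weighted-solenoidal error $w_t^b=e_t^b-v_t^b$. The \emph{activated error},
\emph{activation residual} and \emph{activation energy} are
\[
g_t^\gamma=P_{\rho_t^\gamma}w_t^\gamma,\qquad
q_t^\gamma=Q_{\rho_t^\gamma}w_t^\gamma,\qquad
\mathcal L_t(\gamma)=\|g_t^\gamma\|_{\rho_t^\gamma}^2 .
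\]

\section{Activation at a fixed guidance strength}
\label{sec:fixed}

Fix $t$ and $\gamma$. Proofs for this section are in Appendix~\ref{app:fixed}.

\subsection{The activation theorem}

\begin{assumption}[Regularity at one guidance strength]\label{ass:fixed}
The probability densities $p_t^c$, $p_t^u$ and $\rho_t^\gamma$ are positive. For
$b\in\{c,u\}$, we have $e_t^b\in L^2(p_t^b)$ and
$v_t^b,w_t^b\in L^2(\rho_t^\gamma)$, and $\log(\rho_t^\gamma/p_t^b)$ is locally
Lipschitz.
\end{assumption}

This is implied by Assumption~1 of LYL, which also asks that
$\log(\rho_t^\gamma/p_t^b)$ be $C^1$ and that its derivative along $w_t^b$ be
locally integrable.

\begin{theorem}[Error activation; LYL, Theorem~1]\label{thm:fixed}
Under Assumption~\ref{ass:fixed}, the following hold.

\textit{(i) Change of density.} We have
$Q_{\rho_t^\gamma}g_t^\gamma=q_t^\gamma$ and
\begin{equation}\label{eq:residual}
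q_t^\gamma=-\gamma\,w_t^c\cdot\nabla\log\frac{\rho_t^\gamma}{p_t^c}
-(1-\gamma)\,w_t^u\cdot\nabla\log\frac{\rho_t^\gamma}{p_t^u}.
\end{equation}

\textit{(ii) Energy.}
$\mathcal L_t(\gamma)=\|q_t^\gamma\|_{\dot H^{-1}(\rho_t^\gamma)}^2$.

\textit{(iii) Vanishing.} The conditions $g_t^\gamma=0$, $q_t^\gamma=0$ and
$\nabla\cdot(\rho_t^\gamma w_t^\gamma)=0$ (as a distribution) are equivalent.
\end{theorem}

Equation~\eqref{eq:residual} expresses that $w_t^b$ is orthogonal to gradients
under $p_t^b$. The other assertions express that $w_t^\gamma-g_t^\gamma$ is
orthogonal to gradients under $\rho_t^\gamma$.

\subsection{Gradient errors under a change of density}

Let $\V$ be the space of smooth, compactly supported fields $F$ with
$\nabla\cdot F=0$.

\begin{lemma}[Common test fields for all densities]\label{lem:fields}
Let $\rho$ be a positive continuous probability density.

\textit{(i) Gradients.} A field $z\in L^2(\rho)$ lies in $\G_\rho$ if and only
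if $\int z\cdot F\,dx=0$ for all $F\in\V$.

\textit{(ii) A dense set with known projections.} The fields
$\nabla\psi+F/\rho$ with $F\in\V$ are dense in $L^2(\rho)$, and
$P_\rho(\nabla\psi+F/\rho)=\nabla\psi$.
\end{lemma}

The equations in (i) do not contain $\rho$. A change of density can therefore
remove a field from the gradient subspace only by making its norm infinite.

\begin{corollary}[Gradient errors remain gradients; LYL, Corollary~1]
\label{cor:gradient}
Under Assumption~\ref{ass:fixed}, suppose that the three densities are
continuous. Then $P_{\rho_t^\gamma}v_t^\gamma=v_t^\gamma$ and
$P_{\rho_t^\gamma}e_t^\gamma=v_t^\gamma+g_t^\gamma$.
\end{corollary}

\section{How activation varies with guidance strength}
\label{sec:vary}

Now fix $t$ and let $\gamma$ range over an open interval $I$. Proofs for this
section are in Appendix~\ref{app:vary}.

\subsection{Continuity and first-order variation}

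The next assumption is Assumption~2 of LYL, with continuous densities in place
of $C^1$ densities.

\begin{assumption}[Regularity in the guidance strength]\label{ass:path}
For every $\gamma\in I$:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\rho_t^\gamma$ is positive and continuous, and
$\rho_t^{\gamma+h}\to\rho_t^\gamma$ locally uniformly as $h\to0$.
\item $(\rho_t^{\gamma+h}-\rho_t^\gamma)/h$ has a limit
$\partial_\gamma\rho_t^\gamma$ in $L^2_{\mathrm{loc}}(dx)$.
\item For small $|h|$, the functions
$\rho_t^{\gamma+h}(|w_t^c|^2+|w_t^u|^2)$ have a common integrable majorant.
\item The functional
$\mathcal D_{t,\gamma}(\psi)=\int(w_t^\gamma-g_t^\gamma)\cdot\nabla\psi\,
\partial_\gamma\rho_t^\gamma\,dx$ extends to an element of
$\dot H^{-1}(\rho_t^\gamma)$.
\end{enumerate}
\end{assumption}

\begin{lemma}[Continuity; LYL, Lemma~1]\label{lem:continuity}
Under conditions (i) and (iii), the map
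$\gamma\mapsto\sqrt{\rho_t^\gamma}\,g_t^\gamma$ is continuous into $L^2(dx)$.
Hence $\gamma\mapsto g_t^\gamma$ is continuous into $L^2_{\mathrm{loc}}(dx)$,
and $\mathcal L_t$ is continuous.
\end{lemma}

The reason is that a pair $(\psi,F)$ that approximates the decomposition of
$w_t^\gamma$ at one strength also approximates it at all nearby strengths.

\begin{theorem}[First-order variation; LYL, Theorem~2]\label{thm:vary}
Under Assumption~\ref{ass:path}, there is a unique
$G_t^\gamma\in\G_{\rho_t^\gamma}$ such that, for every test function $\psi$,
\[
\lim_{h\to0}\Big\langle\frac{g_t^{\gamma+h}-g_t^\gamma}{h},\nabla\psi
\Big\rangle_{\rho_t^\gamma}
=\langle G_t^\gamma,\nabla\psi\rangle_{\rho_t^\gamma}
=\langle w_t^c-w_t^u,\nabla\psi\rangle_{\rho_t^\gamma}
+\mathcal D_{t,\gamma}(\psi).
\]
The second equality extends to all $\psi\in\dot H^1(\rho_t^\gamma)$. If
$D_t^\gamma$ is the unique field in $\G_{\rho_t^\gamma}$ representing
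$\mathcal D_{t,\gamma}$, then
\[
G_t^\gamma=P_{\rho_t^\gamma}(w_t^c-w_t^u)+D_t^\gamma,\qquad
\|G_t^\gamma\|_{\rho_t^\gamma}\le\|w_t^c-w_t^u\|_{\rho_t^\gamma}
+\|\mathcal D_{t,\gamma}\|_{\dot H^{-1}(\rho_t^\gamma)}.
\]
\end{theorem}

\subsection{Extension to SDE sampling}

None of the preceding results uses the equation that generates $\rho_t^\gamma$.
They hold for the marginals of the guided reverse SDE whenever those marginals
satisfy the same assumptions. This gives Proposition~1 and Corollary~2 of LYL.

\section{Generated densities under learned CFG}
\label{sec:density}

Proofs for this section are in Appendix~\ref{app:density}.

\subsection{Density formulas for ODE sampling}

We impose the classical conditions of LYL. The coefficients $f,\kappa$ are
continuous. The densities $p_t^b$ are positive $C^{1,2}$ solutions of
$\partial_tp+\nabla\cdot(f(t)x\,p)=\kappa_t\Delta p$. The errors $e_t^b$ and
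their first spatial derivatives are continuous in $(t,x)$. Both guided ODEs have
unique trajectories on $[0,T]$, and their marginals are positive and $C^1$ in
$(t,x)$.

\begin{theorem}[Characteristic formulas; LYL, Theorems~3 and~4]
\label{thm:density}
Let $x_t$ be the learned trajectory with $x_0=x$. Put
$H_t=\log(p_t^c/p_t^u)$ and $R_t^\gamma=(p_t^c)^\gamma(p_t^u)^{1-\gamma}$. Then
\[
\hat\rho_0^\gamma(x)=R_0^\gamma(x)\frac{\pi(x_T)}{R_T^\gamma(x_T)}
\exp\Big[-\!\int_0^T\!\kappa_t\big\{\gamma(\gamma-1)|\nabla H_t|^2
+\nabla\cdot e_t^\gamma+e_t^\gamma\cdot s_t^\gamma\big\}(x_t)\,dt\Big].
\]
If moreover Assumption~\ref{ass:fixed} holds at each time and $v_t^\gamma$ is
$C^1$ in space, then
\begin{equation}\label{eq:ratio}
\log\frac{\hat\rho_0^\gamma(x)}{\rho_0^\gamma(x)}
=\int_0^T\kappa_t\big\{Q_{\rho_t^\gamma}v_t^\gamma+q_t^\gamma\big\}(x_t)\,dt .
\end{equation}
\end{theorem}

The proof is the characteristic argument of \citet{jiang} and LYL. We include it
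because the next result depends on it. Define the inherited and activated
contributions
\[
D_I^\gamma=\int_0^T\kappa_t\,\E_{\hat\rho_t^\gamma}
[Q_{\rho_t^\gamma}v_t^\gamma]\,dt,\qquad
D_A^\gamma=\int_0^T\kappa_t\,\E_{\hat\rho_t^\gamma}[q_t^\gamma]\,dt .
\]
If both space-time integrals converge absolutely, averaging \eqref{eq:ratio}
over $x\sim\hat\rho_0^\gamma$ and applying Fubini's theorem gives
\begin{equation}\label{eq:kl}
D_I^\gamma+D_A^\gamma=\KL(\hat\rho_0^\gamma\|\rho_0^\gamma).
\end{equation}

\subsection{Dominance of activation in a Gaussian mixture}

The following model is due to LYL. Let $d,K\ge2$, $f=-1$ and $\kappa=1$. With
$\varphi_d$ the standard Gaussian density, set
\[
\pi=p_t^c=\varphi_d,\qquad
p_t^u(x)=\sum_{j=0}^{K-1}\pi_j\,\varphi_d(x-e^{-t}\mu_j),
\]
where the weights $\pi_j$ are positive and sum to one, and $\mu_0=0$. Let $\nu$
be a unit vector in the span of the means with $\nu\cdot\mu_j<0$ for $j\ge1$.
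Let $\vartheta$ be a unit vector orthogonal to that span, and put
$J=\vartheta\nu^\top-\nu\vartheta^\top$. For $c'>0$ and $0<\omega\le1$, the
score errors are $e_t^b=v_t^b+w_t^b$ with
\[
v_t^b=-c'\vartheta,\qquad w_t^b=-\omega e^{-2(T-t)}Js_t^b .
\]
These are the components defined in Section~\ref{sec:prelim}. Indeed, a constant
field satisfies the equations of Lemma~\ref{lem:fields}(i), and
$\nabla\cdot(J\nabla p_t^b)=0$ because $J$ is skew.

\begin{proposition}[Dominance; LYL, Proposition~3]\label{prop:dominance}
In this model $D_A^1=0$, and $D_I^\gamma>0$ for all $\gamma\ge1$. As
$\gamma\to\infty$,
\[
\frac{D_A^\gamma}{\KL(\hat\rho_0^\gamma\|\rho_0^\gamma)}
=1-O\Big(\frac1{\log\gamma}\Big),\qquad
\frac{D_A^\gamma}{D_I^\gamma}\longrightarrow\infty .
\]
\end{proposition}

For each $\Lambda>0$, the proof gives an explicit strength beyond which
$D_A^\gamma>\Lambda D_I^\gamma$.

\section{Discussion}

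The proofs explain why activation goes in one direction. The gradient subspace
is generated by the fields $\nabla\psi$, which do not depend on the density. Its
complement is generated by the fields $F/\rho$, which do. Since both families
are explicit, projections under different densities can be compared without
solving for either one. The only global property of $\rho$ used in
Lemma~\ref{lem:fields} is its finite mass. We have not revisited the
Feynman--Kac formulas or the experiments of LYL.

\appendix

\section{Proofs for Section~\ref{sec:fixed}}
\label{app:fixed}

We drop the index $t$.

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Write $\rho,w,g,q$ for $\rho^\gamma,w^\gamma,g^\gamma,q^\gamma$. The function
$\psi\rho/p^b$, which LYL also use, is Lipschitz with compact support. The
gradients of its mollifications converge boundedly almost everywhere, so
$\nabla(\psi\rho/p^b)\in\G_{p^b}$. Since $w^b\perp\G_{p^b}$,
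\[
0=\big\langle w^b,\nabla(\psi\rho/p^b)\big\rangle_{p^b}
=\langle w^b,\nabla\psi\rangle_\rho
+\big\langle w^b,\psi\,\nabla\log(\rho/p^b)\big\rangle_\rho .
\]
Summing with weights $\gamma$ and $1-\gamma$ gives \eqref{eq:residual}. Since
$w-g\perp\G_\rho$,
\[
\langle q,\psi\rangle=\int\rho\,w\cdot\nabla\psi\,dx
=\langle g,\nabla\psi\rangle_\rho .
\]
Thus $q=Q_\rho g$. The fields $\nabla\psi$ are dense in $\G_\rho$, which
contains $g$, so the supremum \eqref{eq:dualnorm} for $q$ equals $\|g\|_\rho$.
This is (ii). The three conditions in (iii) each say that one of the three equal
expressions in the last display vanishes for all $\psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fields}}

Like LYL, we use the Poincar\'e lemma in the following form: if
$z\in L^2_{\mathrm{loc}}(\R^d;\R^d)$ and $\partial_iz_j=\partial_jz_i$ as
distributions, then $z=\nabla\phi$ for some $\phi\in W^{1,2}_{\mathrm{loc}}$. It
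reduces to the smooth case. The mollifications of $z$ have smooth potentials,
and these, normalized to mean zero on the unit ball, converge in $W^{1,2}$ on
every ball by Poincar\'e's inequality.

\begin{proof}
For $F\in\V$ we have $F/\rho\in L^2(\rho)$ and
$\langle z,F/\rho\rangle_\rho=\int z\cdot F\,dx$. This vanishes for
$z=\nabla\psi$, so $F/\rho\perp\G_\rho$. The forward implication in (i) and the
projection formula in (ii) follow.

Conversely, let $z\in L^2(\rho)$ annihilate $\V$. Taking
$F=(\partial_j\psi)\mathbf e_i-(\partial_i\psi)\mathbf e_j$, with $\mathbf e_i$
the coordinate vectors, shows that $z$ is curl-free. Hence $z=\nabla\phi$. Fix
$\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi(0)=1$, and set
\[
\phi_n=n\,\chi(x/n)\sin(\phi/n),\qquad
\nabla\phi_n=\chi(x/n)\cos(\phi/n)\,z+(\nabla\chi)(x/n)\sin(\phi/n).
\]
Each $\phi_n$ lies in $W^{1,2}$ and has compact support. As $\rho$ is locally
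bounded, mollification gives $\nabla\phi_n\in\G_\rho$. Moreover,
$\nabla\phi_n\to z$ almost everywhere, and
$|\nabla\phi_n|\le|z|+\|\nabla\chi\|_\infty$, which is square-integrable under
$\rho$. By dominated convergence, $z\in\G_\rho$.

Part (i) says that $\G_\rho$ is the orthogonal complement of
$\{F/\rho:F\in\V\}$. This space is therefore dense in $\G_\rho^\perp$, which
completes (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gradient}}

\begin{proof}
By Lemma~\ref{lem:fields}(i) for $p^b$, each $v^b$ annihilates $\V$, and hence
so does $v^\gamma$. By the same statement for $\rho^\gamma$, we get
$v^\gamma\in\G_{\rho^\gamma}$. Now project $e^\gamma=v^\gamma+w^\gamma$.
\end{proof}

\section{Proofs for Section~\ref{sec:vary}}
\label{app:vary}

Write $\rho_h,w_h,g_h$ for the objects at strength $\gamma+h$, and $\|\cdot\|$
for the norm of $L^2(dx)$.

\subsection{Proof of Lemma~\ref{lem:continuity}}

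\begin{proof}
Fix $\psi$ and $F\in\V$, and put
$\varepsilon_h=\|w_h-\nabla\psi-F/\rho_h\|_{\rho_h}$. Conditions (i) and (iii)
give $\varepsilon_h\to\varepsilon_0$ by dominated convergence. By
Lemma~\ref{lem:fields}(ii), $P_{\rho_h}$ maps the field inside this norm to
$g_h-\nabla\psi$. Hence $\|g_h-\nabla\psi\|_{\rho_h}\le\varepsilon_h$, which is
the hypercircle bound. Therefore
\[
\|\sqrt{\rho_h}\,g_h-\sqrt{\rho_0}\,g_0\|
\le\varepsilon_h+\|(\sqrt{\rho_h}-\sqrt{\rho_0})\nabla\psi\|+\varepsilon_0
\longrightarrow2\varepsilon_0 .
\]
By Lemma~\ref{lem:fields}(ii), $\varepsilon_0$ can be made arbitrarily small.
The last two assertions follow because $\rho_h^{-1/2}\to\rho_0^{-1/2}$ locally
uniformly and $\mathcal L_t(\gamma+h)=\|\sqrt{\rho_h}\,g_h\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vary}}

\begin{proof}
With continuity established, we conclude as LYL do. Subtracting the relations
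$\langle w_h-g_h,\nabla\psi\rangle_{\rho_h}=0$ at $h$ and at $0$ gives
\[
\Big\langle\frac{g_h-g_0}{h},\nabla\psi\Big\rangle_{\rho_0}
=\langle w^c-w^u,\nabla\psi\rangle_{\rho_0}
+\int(w_h-g_h)\cdot\nabla\psi\,\frac{\rho_h-\rho_0}{h}\,dx .
\]
By Lemma~\ref{lem:continuity} and condition (ii), both $w_h-g_h$ and
$(\rho_h-\rho_0)/h$ converge in $L^2$ on the support of $\psi$. The integral
thus tends to $\mathcal D_{t,\gamma}(\psi)$. By condition (iv) and the Riesz
theorem, this functional is represented by a unique $D_t^\gamma\in\G_{\rho_0}$
of the same norm. The whole limit is then represented by
$P_{\rho_0}(w^c-w^u)+D_t^\gamma$. Uniqueness and the extension follow from
density of the test functions, and the norm bound from the triangle inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:density}}
\label{app:density}

We drop the superscript $\gamma$.

\subsection{Proof of Theorem~\ref{thm:density}}

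\begin{proof}
The continuity equation gives
$\frac{d}{dt}\log\hat\rho_t(x_t)=-\nabla\cdot\hat\zeta_t(x_t)$. For any positive
$C^1$ function $m_t(x)$, it follows that
\begin{equation}\label{eq:transport}
\frac{d}{dt}\log\frac{m_t}{\hat\rho_t}(x_t)
=\Big\{\frac{\partial_tm_t+\nabla\cdot(m_t\zeta_t)}{m_t}
-\kappa_t\big(\nabla\cdot e_t+e_t\cdot\nabla\log m_t\big)\Big\}(x_t).
\end{equation}
For $m=\rho$ the fraction vanishes, and the remaining term is
$\kappa_t(Q_{\rho_t}v_t+q_t)$. For $m=R$, combine the equations
\[
\partial_t\log p_t^b+f(t)\,(x\cdot s_t^b+d)-\kappa_t\nabla\cdot s_t^b
=\kappa_t|s_t^b|^2
\]
with weights $\gamma$ and $1-\gamma$. Since $\nabla\log R_t=s_t$, the fraction
equals
\[
\kappa_t\big(\gamma|s_t^c|^2+(1-\gamma)|s_t^u|^2-|s_t|^2\big)
=\kappa_t\,\gamma(1-\gamma)|\nabla H_t|^2 .
\]
In each case, integrate \eqref{eq:transport} over $[0,T]$ and use
$\rho_T=\hat\rho_T=\pi$.
\end{proof}

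\subsection{Proof of Proposition~\ref{prop:dominance}}

\begin{proof}
At $\gamma=1$ we have $\rho_t=p_t^c$, so \eqref{eq:residual} gives $D_A=0$. Now
fix $\gamma\ge1$.

\textit{Step 1: Reduction to one mean.} This step follows LYL. Let
$\tau_{j,t}(x)=\pi_j\varphi_d(x-e^{-t}\mu_j)/p_t^u(x)$. Then
\[
\nabla H_t=-e^{-t}\sum_{j\ge1}\tau_{j,t}\mu_j,\qquad
s_t=-x+(\gamma-1)\nabla H_t,\qquad
\beta_t:=\nu\cdot\nabla H_t>0 .
\]
In elapsed time $r=T-t$, with $k=\omega e^{-2r}$, the learned trajectory solves
\begin{equation}\label{eq:ode}
X'=kJX-c'\vartheta+(\gamma-1)(\mathbf I-kJ)\nabla H_{T-r}(X),
\qquad X(0)\sim\varphi_d .
\end{equation}
The exact trajectory solves the same equation with $k=c'=0$. The functions
$\tau_{j,t}$ are bounded together with their spatial derivatives. Both flows and
their inverses therefore have linear growth and bounded first and second
derivatives, uniformly on $[0,T]$. By the change-of-variables formula,
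$\nabla\log\rho_t$ grows at most linearly. The integrands of $D_I$ and $D_A$
thus grow at most quadratically, while $\hat\rho_t$ has bounded second moments.
Hence \eqref{eq:kl} holds.

The exact velocity is orthogonal to $\vartheta$ and does not depend on
$\vartheta\cdot x$. Under $\rho_t$, this coordinate is therefore standard normal
and independent of the others, so $Q_{\rho_t}v_t=-c'\vartheta\cdot x$. Put
$Y(r)=-\E[\vartheta\cdot X(r)]$ and $y=Y(T)$. Using the Gibbs variational
inequality for the second relation, we obtain
\begin{equation}\label{eq:reduction}
D_I=c'\int_0^TY\,dr,\qquad
\KL(\hat\rho_0\|\rho_0)\ge\E_{\hat\rho_0}[-y\,\vartheta\cdot x]
-\log\E_{\rho_0}e^{-y\,\vartheta\cdot x}=\frac{y^2}{2}.
\end{equation}

\textit{Step 2: A positive system.} Let $U=\E[\nu\cdot X]$ and
$a=(\gamma-1)\E[\beta_{T-r}(X)]\ge0$. Taking means in \eqref{eq:ode} gives
$U'=kY+a$ and $Y'=c'-kU+ka$. Set $W=Y-kU$. Since $k'=-2k$,
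\[
Y'+Y=c'+W+ka,\qquad W'+W=c'+(1-k^2)Y,\qquad Y(0)=W(0)=0 .
\]
As long as $Y,W\ge0$, both right sides are at least $c'$, because $k\le1$. So
$e^rY$ and $e^rW$ increase strictly from $0$, and neither can be the first to
return to $0$. In particular, $0<Y(r)\le e^Ty$ for $0<r\le T$, and
$(e^rY)'\ge e^rka\ge\omega e^{-T}a$. With \eqref{eq:reduction}, this gives
\begin{equation}\label{eq:share}
0<\frac{D_I}{\KL(\hat\rho_0\|\rho_0)}\le\frac{2c'e^T}{y},
\qquad \int_0^Ta\,dr\le\frac{e^{2T}}{\omega}\,y .
\end{equation}

\textit{Step 3: Growth of $y$.} Let $M=\max_j|\mu_j|$ and
$\delta=\min_{j\ge1}(-\nu\cdot\mu_j)$. The weights $\tau_{j,t}(x)$ are
proportional to $\pi_j\exp(e^{-t}\mu_j\cdot x-e^{-2t}|\mu_j|^2/2)$. With
$\beta_*=e^{-T-M^2/2}\delta\pi_1$, we therefore have
\[
|\nabla H_t|\le\frac M\delta\,\beta_t,\qquad
\beta_t(x)\ge e^{-T}\delta\,\tau_{1,t}(x)\ge\beta_*e^{-2M|x|}.
\]
The term $kJX$ in \eqref{eq:ode} is orthogonal to $X$, and
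$\|\mathbf I-kJ\|\le2$. Hence
\[
\E|X(r)|\le\sqrt d+c'T+\frac{2M}{\delta}\int_0^Ta\,dr',\qquad
a(r)\ge(\gamma-1)\,\beta_*\,e^{-2M\E|X(r)|},
\]
the second by Jensen's inequality. Insert the first bound into the second,
integrate over $r$, and use \eqref{eq:share} on both sides. The result is
\begin{equation}\label{eq:growth}
\gamma-1\le A\,y\,e^{By},\qquad
A=\frac{e^{2T+2M(\sqrt d+c'T)}}{\omega T\beta_*},\qquad
B=\frac{4M^2e^{2T}}{\delta\omega}.
\end{equation}
For $\gamma>1$ this implies $(B+1)y\ge\log((\gamma-1)/A)$. Both limits now
follow from \eqref{eq:kl} and \eqref{eq:share}.

Finally, let $y_\Lambda=2(\Lambda+1)c'e^T$. If
$\gamma>1+Ay_\Lambda e^{By_\Lambda}$, then $y>y_\Lambda$ by \eqref{eq:growth},
and so $D_A>\Lambda D_I$. Step~3 applies equally to the projection of $X$ onto
the span of $\vartheta$ and the means, so $d$ may be replaced in $A$ by the
dimension of that span.
\end{proof}

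\end{document}
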